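\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\cV{\mathcal{V}}
\def\cU{\mathcal{U}}
\def\cP{\mathcal{P}}
\def\cO{\mathcal{O}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}\vspace{0.05in}#1\vspace{0.02in}\end{minipage}}\end{center}}

\title{\LARGE\bf Learning Smoothed Mixtures of Arbitrary Elliptical Distributions in Polynomial Time, without Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for learning a mixture of elliptical distributions in $\R^n$ whose centers have been slightly perturbed at random. Every component has its own unknown scatter matrix, its own unknown radial law and its own unknown additive Gaussian noise, all chosen in the worst case. The radial laws belong to no parametric family and need not have any finite moment. The components may overlap almost completely, and there may be as many as $\exp(n^{1/20})$ of them; the degree of the polynomial does not grow with their number. Even for Gaussian components with general covariances, the earlier smoothed guarantee allowed only $O(\sqrt n)$ components and perturbed the covariances as well. The algorithm estimates derivatives of the Fourier transform at a nonzero frequency and solves linear least-squares problems. Its analysis rests on a Pad\'e-type identity, which shows that a random translation separates any low-dimensional space of power series from any other.
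\end{abstract}

\section{Introduction}

Mixture models are hard to learn in the worst case, but in high dimension they often become easy once their parameters are in general position. A basic example is a mixture of spherical Gaussians with linearly independent means. Hsu and Kakade~\cite{HK} learn it from three moments. Goyal, Vempala and Xiao~\cite{GVX} learn it by \emph{Fourier PCA}, which uses derivatives of the Fourier transform at a nonzero frequency. Neither algorithm needs the components to be separated.

Both algorithms, however, need to know almost exactly what a component looks like. Clusters in data are stretched in different directions, and their tails are often heavy and of unknown form. The standard model for such a cluster is an \emph{elliptical distribution}~\cite{CHS}, an affine image of a rotation-invariant law. This class contains the Gaussian, Student $t$, Cauchy and symmetric Laplace distributions, uniform distributions on ellipsoids, and all Gaussian scale mixtures. One motivation in~\cite{GVX} for the Fourier approach was that the transform exists for every distribution, although the guarantees there still need moments. It is natural to ask whether general position of the centers suffices when the shapes are unknown and no moments exist.

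We show that it does, with general position understood in the sense of smoothed analysis~\cite{ST}. Our algorithm (a) allows a different, arbitrary radial law for each component, (b) needs randomness only in the centers, (c) handles far more components than dimensions, and (d) tolerates Gaussian noise whose unknown covariance varies with the component. We first review earlier work and then state the results.

\paragraph{Gaussian mixtures}
A fixed number $k$ of Gaussians can be learned in polynomial time~\cite{BS,MV}. As $k$ grows, parameter recovery can require exponentially many samples~\cite{MV}, and statistical query algorithms can require time $n^{\Omega(k)}$ even for nearly disjoint components~\cite{DKS}. With perturbed means, $k=n^{O(1)}$ components can be learned if the covariances are diagonal~\cite{BCMV}, or equal and known~\cite{ABGRV}. For general covariances, Ge, Huang and Kakade~\cite{GHK} perturb both means and covariances and reach $k=O(\sqrt n)$. Algorithms for sums of powers of quadratic forms handle more zero-mean components, given exact moments~\cite{GKS} or, in the presence of noise, fully random forms~\cite{BHKX}. Their stability on smoothed instances depends on singular value bounds that have been difficult to prove; see~\cite{CGKMS} and the corrected version of~\cite{BEG}.

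\paragraph{Heavy tails and unknown shapes}
Mixtures of $t$ distributions are widely fitted by the EM heuristic~\cite{PM}, and Holzmann, Munk and Gneiting~\cite{HMG} give identifiability conditions for elliptical mixtures. Provable algorithms for heavy-tailed mixtures cover separated product distributions~\cite{DHKS,CR}. Recently Kalavasis, Kothari, Li and Zampetakis~\cite{KKLZ} used a sparse Fourier transform to learn spherical mixtures without separation. They require the characteristic function of the component law to decay slowly, which excludes Gaussians. Heavy tails have also been treated in independent component analysis~\cite{AGNR}. We know of no earlier algorithm, polynomial in $k$, for overlapping elliptical components with unknown scatter matrices and radial laws.

\paragraph{Fourier derivatives and flattenings}
We use several existing ideas. Differentiating the Fourier transform away from the origin comes from Yeredor~\cite{Yer} and~\cite{GVX}. Schoenberg~\cite{Sch} showed that a radial characteristic function in high dimension is smooth away from the origin; we need a quantitative form of this. We arrange derivatives in a matrix whose two sides use very different numbers of variables, as in the ``affine projections of partials'' of Garg, Kayal and Saha~\cite{GKS}. We condition on all components but one, as in~\cite{BCMV}.

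\subsection{Results}

Component $j$ of our mixture has weight $w_j$ and is the law of
\begin{align}\label{eq:model}
  \mu_j+R_j\,\Sigma_j^{1/2}\xi+\Gamma_j^{1/2}z .
\end{align}
Here $\xi$ is uniform on the unit sphere, $z\sim N(0,I_n)$, the radius $R_j\ge0$ has an arbitrary law, and the three are independent. We call $\mu_j$ the \emph{center} and $\Sigma_j$ the \emph{scatter matrix}. Taking $\Gamma_j=0$ gives an elliptical law, and taking $R_j=0$ gives a Gaussian.

\begin{definition}\label{def:model}
Let $L\ge n$, and let $d$ be an integer with $1\le d\le n^{1/20}$. A mixture of $k$ laws of the form~\eqref{eq:model} is \emph{$(L,d)$-smoothed} if it is produced as follows. An adversary chooses $\rho\in[1/L,1]$ and, for each $j$, parameters satisfying
\[
 w_j\ge n^{-d},\qquad \norm{\bar\mu_j}\le L,\qquad \tfrac1L I\preceq\Sigma_j\preceq I,\qquad
 0\preceq\Gamma_j\preceq L\,I,\qquad \Pr(R_j\le L)\ge\tfrac34 .
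\]
Then the centers $\mu_j\sim N(\bar\mu_j,\rho^2I_n)$ are drawn independently.
\end{definition}

The only condition on a radial law is a bound on its upper quartile. The bound on the weights implies $k\le n^d$. Let $G_j(u)$ be $w_j$ times the characteristic function of component $j$, so that the mixture has characteristic function $F=\sum_jG_j$. Our main theorem splits $F$ into these summands.

\begin{theorem}\label{thm:main}
Let $n$ exceed an absolute constant. There is an algorithm that takes $L$, $d$, $\eps\in(0,1)$ and samples from an $(L,d)$-smoothed mixture, together with a list of at most $L^{2d}$ frequencies $u$ with $1/L\le\norm u\le L$, fixed independently of the perturbation. It uses $(L^d/\eps)^{O(1)}$ samples and arithmetic operations. With probability at least $0.99$ over the perturbation and the samples, it finds $k$ and returns estimates such that, after relabeling,
\[
 \norm{\hat\mu_j-\mu_j}\le\eps
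 \qquad\text{and}\qquad
 |\hat G_j(u)-G_j(u)|\le\eps
\]
for every $j$ and every listed $u$.
\end{theorem}

In the usual smoothed regime $L\le n^c$, take the least admissible $d$. The cost is then $(n/w_{\min})^{O(c)}\eps^{-O(1)}$. For comparable weights this is a single polynomial in $n$, $k$ and $1/\eps$ throughout the range $k\le\exp(n^{1/20})$.

The remaining parameters can be read from the values $G_j(u)$. Let $\Phi_j$ be the characteristic function of $R_j\Sigma_j^{1/2}\xi$. A scalar can be moved between $R_j$ and $\Sigma_j$, so we recover $\Sigma_j$ up to scale.

\begin{theorem}[Elliptical mixtures]\label{thm:elliptical}
In the setting of Theorem~\ref{thm:main}, suppose that $\Gamma_j=0$ and $\Pr(1/L\le R_j\le L)\ge1-\eps/20$ for all $j$. With $(L/\eps)^{O(d)}$ samples and operations one can find, with probability at least $0.99$, estimates satisfying
\[
 |\hat w_j-w_j|\le\eps w_j,\quad
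 \norm{\hat\mu_j-\mu_j}\le\eps,\quad
 \Big\|\hat\Sigma_j-\frac{\Sigma_j}{(\Sigma_j)_{11}}\Big\|\le\eps,\quad
 \sup_{u\in\R^n}|\hat\Phi_j(u)-\Phi_j(u)|\le\eps .
\]
\end{theorem}

This is polynomial in $n$ and $1/w_{\min}$ whenever $L/\eps\le n^{O(1)}$. The extra hypothesis again concerns only quantiles. For a standard Cauchy radius it holds with $L=O(n/\eps)$.

\begin{corollary}[Gaussian mixtures]\label{cor:gaussian}
If all $R_j=0$, then the weights, the means and the arbitrary, possibly singular, covariances $\Gamma_j$ can be found to accuracy $\eps$ with $(L^d/\eps)^{O(1)}$ samples and operations, with probability at least $0.99$.
\end{corollary}

Ellipticity cannot be replaced by central symmetry, log-concavity, or independence of the coordinates in some basis. To see this, draw $a,b\sim N(0,\rho^2I)$ with $\rho=1/n$. Mix with equal weights the laws of $\mu_1\pm a+z$ and $\mu_2\pm b+z$, where the signs are uniform and $\bar\mu_1=\bar\mu_2=0$. When $\norm a,\norm b\le1$, which holds with high probability, both components have all three properties. But the four points $\mu_1\pm a$, $\mu_2\pm b$ are independent and identically distributed, and the mixture depends only on the set they form. Even with infinitely many samples, the three ways of pairing them are equally likely, and they give different centers.

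The proof faces three difficulties. First, there are no moments. We replace them by derivatives of $F$ at a frequency $u_0\ne0$, which are bounded uniformly over all radial laws. Second, the components contain unknown functions and worst-case matrices, so there is no explicit random tensor to analyze. We use an isolation lemma (Lemma~\ref{lem:isolation}) whose only hypothesis is a dimension count. Third, the ranks of the natural matrices depend on the radial laws, and their nonzero singular values can be arbitrarily small. We therefore never estimate a rank or a subspace. We build a linear system with a scalar parameter $\lambda$ that has a bounded, normalized approximate solution only when $\lambda$ is close to a projection of some center, and we scan over $\lambda$.

\section{Preliminaries}

\paragraph{Constants.}
All constants in $O(\cdot)$ are absolute, and $n$ is larger than an absolute constant. These constants are large and we do not optimize them. We write $X\lesssim Y$ for $X\le L^{O(d)}Y$. All degrees and orders of differentiation below are $O(d)$. Hence their factorials, the number $k$, and the dimensions of all our vector spaces are $\lesssim1$. In particular the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms on these spaces agree up to $\lesssim$. Unmarked norms are Euclidean norms or the corresponding operator norms. Except with probability $ke^{-n}$ we have $\norm{\mu_j}\le3L$ for all $j$, and we assume this from now on.

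\paragraph{Characteristic functions.}
Put $q_j(u)=\frac12u^T\Sigma_ju$. By rotation invariance $\Phi_j(u)=\psi_j(q_j(u))$ for a real function $\psi_j$, so
\[
 G_j(u)=w_j\exp\!\big(i\mu_j^Tu-\tfrac12u^T\Gamma_ju\big)\,\psi_j(q_j(u)).
\]
By Lemma~\ref{lem:smooth}, $\psi_j$ has $\lfloor n/4\rfloor$ continuous derivatives on $(0,\infty)$, and all derivatives of $G_j$ of order $O(d)$ are $\lesssim1$ where $\norm u\ge1/(2L)$. Define $G_j^*$ by the same formula with $\psi_j'$ in place of $\psi_j$. For $u\neq0$,
\begin{align}\label{eq:pde}
 \nabla G_j=(i\mu_j-\Gamma_ju)\,G_j+\Sigma_ju\,G_j^* .
\end{align}
If $\norm u=1/L$, the quartile bound gives $\Phi_j(u)\ge\frac34\cos1-\frac14>\frac17$, and therefore
\begin{align}\label{eq:nonvanishing}
 |G_j(u)|\ge n^{-d}/8 .
\end{align}

\paragraph{Jets.}
Fix a frequency $u_0$, independent of the perturbation, with $\beta=\norm{u_0}\in[1/L,L]$. Definition~\ref{def:model} is invariant under rotations, so we choose coordinates in which $u_0=\beta e_1$. We always write $u=u_0+v$; thus $u_1=\beta+v_1$ and $u_b=v_b$ for $b\ge2$.

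A \emph{jet of order $t$} is a complex polynomial modulo terms of degree greater than $t$. We identify a function of $u$ with its Taylor expansion in $v$. Let $\norm f_t$ be the sum of the moduli of the coefficients of degree at most $t$. Then $\norm{fg}_t\le\norm f_t\norm g_t$ and $\norm{\partial_af}_{t-1}\le t\norm f_t$. We will use
\[
 Q_j=q_j(u)-q_j(u_0),\qquad
 E_j=\exp\!\big(i\mu_j^Tv-\tfrac12u^T\Gamma_ju+\tfrac12u_0^T\Gamma_ju_0\big).
\]
Their constant terms are $0$ and $1$ respectively, and $\|E_j^{\pm1}\|_t\lesssim1$ for $t=O(d)$.

\paragraph{Anti-concentration.}
\begin{fact}[Carbery and Wright~\cite{CW}]\label{fact:cw}
There is an absolute constant $C$ such that, for every nonzero real polynomial $p$ of degree at most $D$, a standard Gaussian vector $g$ and every $\alpha>0$,
\[
 \Pr\big(|p(g)|\le\alpha\,(\E\,p(g)^2)^{1/2}\big)\le CD\alpha^{1/D}.
\]
\end{fact}

\section{Algorithms}\label{sec:algorithms}

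\subsection{The linear system}

Let $W$ be the set of the last $r=\lceil n^{1/4}\rceil$ coordinates. Note that $1\notin W$. Set
\[
 s=24(d+6)+7,\qquad S=24(d+2s+4)+1 .
\]
Let $y$ be a vector variable supported on $W$. Expand $F(u_0+v+y)$, keeping the terms of degree at most $s$ in $v$ and at most $S$ in $y$. Applying a linear functional $\eta$ on order-$S$ jets in $y$ gives an order-$s$ jet in $v$,
\[
 M(\eta)=\eta\big[F(u_0+v+y)\big].
\]
Thus $M$ is a matrix of Taylor coefficients of $F$ at $u_0$, of order at most $s+S$. Define $M_j$ in the same way from $G_j$, so that $M=\sum_jM_j$. Write $y_a\eta$ for the functional $h\mapsto\eta[y_ah]$, and let $N(\eta)$ be the list of the jets $M(y_a\eta)$ and $M(y_ay_b\eta)$ for $a,b\in W$.

Let $\cO=\{1,u_1,\dots,u_n,\partial_1,\dots,\partial_n\}$, viewed as operators on jets. Our unknown $\Theta$ is a tuple of functionals: one functional $\eta$, and one functional $\eta_{a,b,O}$ for each $a\in\{1,2\}$, $b\in[n]$ and $O\in\cO$. Put
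\[
 H(\Theta)=M(\eta),\qquad K_{ab}=\sum_{O\in\cO}O\,M(\eta_{a,b,O}).
\]
For $\theta\in\R^n$ and $\lambda\in\R$, always with $\norm\theta\le2$ and $|\lambda|\le7L$, consider the equations
\begin{align}
 N(\eta')&=0 &&\text{for every functional $\eta'$ in $\Theta$},\label{eq:sys1}\\
 u_2K_{1b}-u_1K_{2b}&=0 &&\text{for every } b\in[n],\label{eq:sys2}\\
 u_1(\theta^T\nabla-i\lambda)H(\Theta)-\sum_{b=1}^nu_bK_{1b}&=0.\label{eq:sys3}
\end{align}
They are read in jets of order $s-1$, and they are linear in $\Theta$. Let $A_{\theta,\lambda}\Theta$ be the vector of all left-hand sides. Let $c(\Theta)$ be the constant term of $M(\eta)$ and $c_j(\Theta)$ that of $M_j(\eta)$, so that $c=\sum_jc_j$.

The equations have the following roles. We will see that $G_j=M(\eta_j)$ for some $\eta_j$, and that an equation of this kind holds for the mixture only if it holds to low order for each component. Equation~\eqref{eq:sys1} forces $M_j(\eta')/E_j$ to be a function of $q_j$. Equation~\eqref{eq:sys3} imitates~\eqref{eq:pde}. The function $G_j^*$ is not available to us, but its multiples $u_aG_j^*$ are, and the $K_{ab}$ stand in for such multiples. Equation~\eqref{eq:sys2} certifies that they have the right form.

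\subsection{Learning the mixture}

Let $B=L^{C_0d}$ for a sufficiently large absolute constant $C_0$. A hat marks an object computed from estimated Taylor coefficients. Given an accuracy $\zeta$, define the quadratic form
\[
 \mathrm{cost}_{\theta,\lambda}(\Theta)=\frac{\norm\Theta^2}{B^2}+\frac{\|\hat A_{\theta,\lambda}\Theta\|^2}{(2B^2\zeta)^2}.
\]

\algbox{{\bf Centers}$(\eps)$
\begin{enumerate}
\item Set $\Delta=1/(1000Ln^{2d})$, $\kappa=\Delta/(30L)$, $\delta=\eps\kappa/(2n)$ and $\zeta=\delta/(100B^3n^{2d})$.
\item (Fourier derivatives) Estimate the Taylor coefficients of $F$ at $u_0=e_1/L$, up to order $s+S$, within $\zeta$.
\item (Scan) For $\theta=e_1$ and for each $\theta=e_1+\kappa e_a$, $a\in[n]$, compute the set $T_\theta$ of all $\lambda\in\zeta\Z\cap[-7L,7L]$ such that
\[
 \min\big\{\mathrm{cost}_{\theta,\lambda}(\Theta):\ \hat c(\Theta)=n^{-d}/10\big\}\le2 .
\]
\item (Match) Choose a maximal $\Delta/2$-separated subset $\{\lambda_j\}$ of $T_{e_1}$. Let $\lambda_{ja}$ be the point of $T_{e_1+\kappa e_a}$ nearest to $\lambda_j$. Output the vectors $\hat\mu_j$ with coordinates $(\lambda_{ja}-\lambda_j)/\kappa$.
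\end{enumerate}}

\algbox{{\bf Values}$(u_0,\zeta)$, given centers $\hat\mu_1,\dots,\hat\mu_k$ of accuracy $\zeta$
\begin{enumerate}
\item Let $\theta$ be the first basis vector of the original coordinates and put $\lambda_j=\theta^T\hat\mu_j$. Rotate coordinates so that $u_0=\beta e_1$. Estimate the Taylor coefficients of $F$ at $u_0$, up to order $s+S$, within $\zeta$.
\item Find $\Theta^1,\dots,\Theta^k$ minimizing
\[
 \sum_j\mathrm{cost}_{\theta,\lambda_j}(\Theta^j)+\frac{\|\sum_j\hat H(\Theta^j)-\hat F\|^2}{(2kB^2\zeta)^2},
\]
where $\hat F$ is the estimated order-$s$ jet of $F$.
\item Output $\hat G_j(u_0)=\hat c(\Theta^j)$.
\end{enumerate}}

Each minimization is a linear least-squares problem of size $n^{O(d)}$.

\section{Isolating a component}\label{sec:isolation}

\subsection{The isolation lemma}

Translating a distribution by $\mu$ multiplies its Fourier transform by an exponential. The next lemma says that a random exponential moves any small space of jets away from any other, as far as constant terms are concerned. The coefficients in the proof solve the linear system behind Pad\'e approximation of $e^x$.

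\begin{lemma}[Isolation]\label{lem:isolation}
Let $n^{1/4}\le m\le n$ and $D=2\ell+1\le S$. Let $U$ and $Z$ be fixed spaces of order-$D$ jets in variables $x_1,\dots,x_m$, with
\[
 \dim U+\dim Z\le(mn^{-1/6})^{\ell+1}.
\]
Let $\mu\sim N(\bar\mu,\rho^2I_m)$ with $\rho\ge 1/L$. Except with probability $L^{-n^{1/10}}$, there is a linear functional $\Lambda$ with $\norm\Lambda\lesssim(1+\norm\mu)^D$ such that
\[
 \Lambda(h)=0\quad(h\in Z),\qquad \Lambda\big(e^{i\mu^Tx}f\big)=f(0)\quad(f\in U).
\]
\end{lemma}

\begin{proof}
Choose $\lceil n^{1/10}\rceil$ disjoint blocks of variables, each of size $b\ge m/(4n^{1/10})$. Since $D=O(n^{1/20})$, we have $b/(2D)\ge mn^{-1/6}$. Fix one block and set all other variables to zero. This preserves constant terms and does not increase dimensions. We construct $\Lambda$ on this block, with failure probability at most $1/L$ over the block's coordinates of $\mu$. The lemma then follows from independence of the blocks.

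Write $h_t$ for the homogeneous part of degree $t$ of a jet $h$. Let $\nu_t=\binom{b+t-1}{t}$ be the dimension of the space of forms of degree $t$. Let $I$ be the span of all products $p\,h_t$, where $h\in U+Z$, $\ell<t\le D$, and $p$ is a form of degree $D-t$. Since $\nu_{t+1}/\nu_t\ge b/D\ge1$ for $t<D$,
\[
 \dim I\le(\ell+1)(\dim U+\dim Z)\,\nu_\ell<(b/D)^{\ell+1}\nu_\ell\le\nu_D .
\]
So there is a functional $\pi$ on forms of degree $D$ that vanishes on $I$ and has $\max_\alpha|\pi(x^\alpha)|=1$. It does not depend on $\mu$.

Put $\tau=i\mu^Tx$. Then $\pi(\tau^D)$ is a form of degree $D$ in $\mu$ with a coefficient of modulus at least $1$. Its real or imaginary part $p$ has a coefficient of modulus at least $1/2$. Considering the top-degree Hermite coefficients of $g\mapsto p(\bar\mu+\rho g)$, we see that its Gaussian $L^2$ norm is at least $\rho^D/2$. By Fact~\ref{fact:cw}, with probability at least $1-1/L$,
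\begin{align}\label{eq:anti}
 |\pi(\tau^D)|\ge\tfrac12\Big(\frac{\rho}{CDL}\Big)^D\ge L^{-O(d)} .
\end{align}

Let $\omega_{\ell+1},\dots,\omega_D$ be the Lagrange weights for which $\sum_t\omega_tP(t)=P(0)$ for all polynomials $P$ of degree at most $\ell$. They satisfy $|\omega_t|\le D^D$. Taking $P(t)=t(t-1)\cdots(t-l+1)$ gives
\begin{align}\label{eq:pade}
 \sum_{t=\ell+1}^D\omega_t\,\frac{t!}{(t-l)!}=
 \begin{cases}1&l=0,\\0&1\le l\le\ell.\end{cases}
\end{align}
Define
\[
 \Lambda(h)=\frac1{\pi(\tau^D)}\sum_{t=\ell+1}^D\omega_t\,t!\;\pi\big(\tau^{D-t}h_t\big).
\]
The norm bound follows from~\eqref{eq:anti}. If $h\in Z$, every argument of $\pi$ in the sum lies in $I$, so $\Lambda(h)=0$. If $h=e^\tau f$ with $f\in U$, then
\[
 \tau^{D-t}h_t=\sum_{l\le t}\frac{\tau^{D-l}f_l}{(t-l)!}.
\]
The terms with $l>\ell$ lie in $I$. By~\eqref{eq:pade}, the terms with $1\le l\le\ell$ cancel in the sum over $t$, and the terms with $l=0$ give $\Lambda(h)=f(0)$.
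\end{proof}

We apply the lemma once to each side of the matrix $M$. Each of the next two lemmas holds except with probability $L^{O(d)-n^{1/10}}$ over the centers.

\subsection{Each component is in the range of $M$}

\begin{lemma}\label{lem:range}
For every $j$ there is a functional $\eta_j$ with $\norm{\eta_j}\lesssim1$, $M(\eta_j)=G_j$ and $N(\eta_j)=0$.
\end{lemma}

\begin{proof}
Condition on all centers except $\mu_j$. Write $G_j(u)=e^{i\mu_j^Tu}G_j^0(u)$, where $G_j^0$ does not depend on the centers. Let $U$ be spanned by the jets in $y$ that occur as the coefficient of $v^\alpha$ in $y^\gamma G_j^0(u_0+v+y)$, for $|\alpha|\le s$ and $|\gamma|\le2$. Define $Z$ in the same way from the functions $G_{j'}$ with $j'\ne j$. For $\ell=(S-1)/2=12(d+2s+4)$,
\[
 \dim U+\dim Z\le k(n+1)^{s+2}\le n^{d+2s+4}\le(rn^{-1/6})^{\ell+1}.
\]
Let $\eta_j$ be the functional given by Lemma~\ref{lem:isolation} in the variables $y$. For $|\gamma|\le2$ it annihilates $y^\gamma G_{j'}(u+y)$ whenever $j'\neq j$. On $y^\gamma G_j(u+y)=e^{i\mu_j^Tu}e^{i\mu_j^Ty}y^\gamma G_j^0(u+y)$ it acts by setting $y=0$. The result is $G_j(u)$ if $\gamma=0$, and zero otherwise.
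\end{proof}

\subsection{Components cannot cancel}

Let $\cP_j$ be the span of the monomials of degree at most $s$ in the $2r+1$ jets
\[
 Q_j,\qquad(\Sigma_jv)_a,\qquad(\Gamma_jv)_a\qquad(a\in W).
\]
Its dimension is at most $(2r+2)^s\le n^{s/3}$. Up to a factor that depends only on $y$, the function $G_j(u+y)$ equals
\[
 E_j\cdot\exp(-y^T\Gamma_jv)\cdot\psi_j\big(q_j(u_0+y)+Q_j+y^T\Sigma_jv\big).
\]
The last two factors depend on $v$ only through the $2r+1$ jets above, all of which vanish at $v=0$. Hence $M_j(\eta)\in E_j\cP_j$ for every $\eta$, whatever $\psi_j$ is. In particular $G_j\in E_j\cP_j$.

Let $\cV_j$ be the span of the order-$(s-1)$ jets $u^\alpha\partial^\gamma(E_jf)$ with $f\in\cP_j$, $|\alpha|\le2$ and $|\gamma|\le1$. By the product rule $\cV_j=e^{i\mu_j^Tv}\cU_j$, where $\cU_j$ is the same space formed with $\mu_j=0$. Thus $\cU_j$ does not depend on the centers, and $\dim\cU_j\le(n+1)^3n^{s/3}$.

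\begin{lemma}\label{lem:separation}
For all $X_1\in\cV_1,\dots,X_k\in\cV_k$ and every $j$,
\[
 \norm{X_j}_5\lesssim\norm{X_1+\dots+X_k}_{s-1}.
\]
\end{lemma}

\begin{proof}
Fix $j$ and a multi-index $\alpha$ with $|\alpha|\le5$, and condition on the other centers. Split the variables as $v=(v',x)$, where $v'$ consists of those that occur in $v^\alpha$. Split $\mu_j=(\mu',\mu)$ accordingly. For $\alpha'\le\alpha$, let $h^{[\alpha']}$ be the coefficient of $(v')^{\alpha'}$ in $h$, viewed as a jet in $x$ of order $s-6=2\ell+1$, where $\ell=12(d+6)$. Put
\[
 U=\{f^{[\alpha]}:f\in\cU_j\},\qquad
 Z=\mathrm{span}\{h^{[\alpha']}:h\in\cV_{j'},\ j'\ne j,\ \alpha'\le\alpha\}.
\]
There are at least $n-5$ variables $x$, and
\[
 \dim U+\dim Z\le32k(n+1)^3n^{s/3}\le n^{d+4+(2\ell+7)/3}\le n^{3(\ell+1)/4}.
\]
So Lemma~\ref{lem:isolation} gives a functional $\Lambda$ of norm $\lesssim1$.

Write $X_j=e^{i\mu_j^Tv}f$ with $f\in\cU_j$, and let $X=\sum_{j'}X_{j'}$. Then
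\[
 \big(e^{-i\mu'^Tv'}X\big)^{[\alpha]}\in e^{i\mu^Tx}f^{[\alpha]}+Z .
\]
Applying $\Lambda$ to the left side returns $f^{[\alpha]}(0)$, the coefficient of $v^\alpha$ in $f$. That coefficient is therefore $\lesssim\norm X_{s-1}$. A union bound over $j$ and $\alpha$ gives $\norm f_5\lesssim\norm X_{s-1}$, and $\norm{X_j}_5\lesssim\norm f_5$.
\end{proof}

\section{Analysis of the linear system}\label{sec:system}

In this section we assume the conclusions of Lemmas~\ref{lem:range} and~\ref{lem:separation}. Everything else is deterministic.

\subsection{Every center gives a solution}

\begin{lemma}\label{lem:complete}
For every $j$ and $\theta$ there is a tuple $\Theta_j$ with $\norm{\Theta_j}\lesssim1$ and $H(\Theta_j)=G_j$ such that, for all $\lambda$,
\[
 \norm{A_{\theta,\lambda}\Theta_j}\lesssim|\lambda-\theta^T\mu_j| .
\]
\end{lemma}

\begin{proof}
Let $Y_b=(\Sigma_j\theta)_b\,G_j^*-(\Gamma_j\theta)_b\,G_j$. Equation~\eqref{eq:pde} gives
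\[
 (\theta^T\nabla-i\theta^T\mu_j)G_j=\sum_bu_bY_b,
 \qquad
 u_aG_j^*=\Big[\Sigma_j^{-1}\big(\nabla G_j-(i\mu_j-\Gamma_ju)G_j\big)\Big]_a .
\]
By the second identity, $u_aY_b=\sum_{O\in\cO}t_{a,b,O}\,OG_j$ with scalars $|t_{a,b,O}|\lesssim1$. Take $\eta=\eta_j$ and $\eta_{a,b,O}=t_{a,b,O}\,\eta_j$, with $\eta_j$ from Lemma~\ref{lem:range}. Then~\eqref{eq:sys1} holds. Also $K_{ab}=u_aY_b$, so~\eqref{eq:sys2} holds. By the first identity, the left side of~\eqref{eq:sys3} equals $i(\theta^T\mu_j-\lambda)u_1G_j$.
\end{proof}

\subsection{Solutions are radial}

\begin{lemma}\label{lem:radial}
For every functional $\eta$ and every $j$ there is a univariate polynomial $h$ such that
\[
 \norm{M_j(\eta)-E_j\,h(Q_j)}_5\lesssim\norm{N(\eta)} .
\]
\end{lemma}

\begin{proof}
Let $\delta=\norm{N(\eta)}$, with the jets in $N(\eta)$ read to order $s-1$. Put $X=M_j(\eta)$, $X_a=M_j(y_a\eta)$ and $X_{ab}=M_j(y_ay_b\eta)$ for $a,b\in W$. Define $X^*$, $X_a^*$ and $X_{ab}^*$ in the same way with $G_j^*$ in place of $G_j$. From here on we drop the index $j$. Lemma~\ref{lem:separation} gives $\norm{X_a}_5\lesssim\delta$ and $\norm{X_{ab}}_5\lesssim\delta$.

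Evaluate~\eqref{eq:pde} at $u+y$ and apply $\eta$. This gives
\begin{align}\label{eq:shifted}
 \nabla X-(i\mu-\Gamma u)X-\Sigma u\,X^*=\sum_{b\in W}\big(\Sigma e_b\,X_b^*-\Gamma e_b\,X_b\big).
\end{align}
The same identity holds for $y_a\eta$ in place of $\eta$. Multiply that identity by $\Sigma^{-1}$ and take the first coordinate. The terms $X_{ab}^*$ disappear because $1\notin W$, and we obtain
\[
 u_1X_a^*=\Big[\Sigma^{-1}\Big(\nabla X_a-(i\mu-\Gamma u)X_a+\sum_{b\in W}\Gamma e_b\,X_{ab}\Big)\Big]_1 .
\]
The jet $u_1=\beta+v_1$ has an inverse of norm $\lesssim1$. Hence $\norm{X_a^*}_4\lesssim\delta$, and the right side of~\eqref{eq:shifted} is $\lesssim\delta$ in $\norm\cdot_4$.

Let $f=X/E$. Since $\nabla E=(i\mu-\Gamma u)E$ and $\nabla Q=\Sigma u$, dividing~\eqref{eq:shifted} by $E$ gives $\norm{\partial_bf-(X^*/E)\,\partial_bQ}_4\lesssim\delta$ for all $b\in[n]$. The constant term of $\partial_1Q$ is $\beta\Sigma_{11}\ge L^{-2}$. We can therefore use the case $b=1$ to eliminate $X^*$:
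\[
 \Big\|\partial_bf-\frac{\partial_bQ}{\partial_1Q}\,\partial_1f\Big\|_4\lesssim\delta\qquad(2\le b\le n).
\]
For the same reason $(Q,v_2,\dots,v_n)$ is a system of local coordinates. This change of coordinates and its inverse have norm $L^{O(1)}$ on jets of order at most $5$. In the new coordinates, the expression just displayed is the partial derivative of $f$ with respect to $v_b$. So every coefficient of $f$ of degree at most $5$ is $\lesssim\delta$, except those of the pure powers of $Q$. Let $h(Q)$ be the sum of these pure terms.
\end{proof}

\subsection{Every solution comes from a center}

The last step is a parity argument. On an ellipse centered at the origin, linear forms are odd and quadratic forms are even. Five Taylor coefficients at one point of the ellipse suffice to tell them apart.

\begin{lemma}\label{lem:sound}
For all $\Theta$, $\theta$, $\lambda$ and $j$,
\[
 |\lambda-\theta^T\mu_j|\cdot|c_j(\Theta)|\lesssim\norm{A_{\theta,\lambda}\Theta} .
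\]
\end{lemma}

\begin{proof}
Let $\delta=\norm{A_{\theta,\lambda}\Theta}$. Fix $j$ and drop it from $\mu_j,\Sigma_j,\Gamma_j,E_j,Q_j$.

\paragraph{Step 1.} \emph{Reduction to one component.}
In this proof, let $H$ and $K_{ab}$ be formed with $M_j$ in place of $M$. The left sides of~\eqref{eq:sys2} and~\eqref{eq:sys3} are sums over the components, and the term of component $j'$ lies in $\cV_{j'}$. By Lemma~\ref{lem:separation},
\begin{align}\label{eq:single}
 \norm{u_2K_{1b}-u_1K_{2b}}_4\lesssim\delta,\qquad
 \Big\|u_1(\theta^T\nabla-i\lambda)H-\sum_bu_bK_{1b}\Big\|_4\lesssim\delta .
\end{align}
Using Lemma~\ref{lem:radial}, replace each $M_j(\eta')$, for $\eta'$ in $\Theta$, by a jet $E\,h_{\eta'}(Q)$. Each replacement is a change $\lesssim\delta$ in $\norm\cdot_5$, and at most one derivative is applied to it. So~\eqref{eq:single} still holds, and $|c_j(\Theta)-h_\eta(0)|\lesssim\delta$.

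\paragraph{Step 2.} \emph{Restriction to an ellipse.}
Choose $u'\in\mathrm{span}(e_1,e_2)$ with $u'^T\Sigma u_0=0$ and $u'^T\Sigma u'=u_0^T\Sigma u_0$. Then $\norm{u'}^2\le L^3$, and
\[
 L^{-3}\le\beta^2\Sigma_{11}=(u_2')^2\big(\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11}\big)\le(u_2')^2 .
\]
On the curve $u(t)=u_0\cos t+u'\sin t$ we have $Q=0$. Along this curve, for any polynomial $h$, the function $O(E\,h(Q))/E$ equals
\begin{align}\label{eq:three}
 h(0),\qquad u_a\,h(0),\qquad\text{or}\qquad(i\mu-\Gamma u)_a\,h(0)+(\Sigma u)_a\,h'(0),
\end{align}
according as $O$ is $1$, $u_a$ or $\partial_a$. Each is a constant plus a homogeneous linear form in $u$. Hence on the curve
\[
 \frac{K_{ab}}E=\kappa_{ab}+(\text{linear form}),\qquad
 \frac{(\theta^T\nabla-i\lambda)H}E=i(\theta^T\mu-\lambda)h_\eta(0)+(\text{linear form}),
\]
for some constants $\kappa_{ab}$.

\paragraph{Step 3.} \emph{The first harmonic.}
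Divide the two expressions in~\eqref{eq:single} by $E$ and substitute $u(t)$. By Step 2 the results are trigonometric polynomials of degree at most $2$. By~\eqref{eq:single}, their Taylor coefficients at $t=0$ of order at most $4$ are $\lesssim\delta$. These trigonometric polynomials form the solution space of a fixed linear differential equation of order $5$, so those five Taylor coefficients are coordinates on that space. Thus all their Fourier coefficients are $\lesssim\delta$.

A quadratic form in $u(t)$ contains only the harmonics $0$ and $2$. So the first harmonic of the first expression is
\[
 \kappa_{1b}u_2(t)-\kappa_{2b}u_1(t)=-\beta\kappa_{2b}\cos t+(\kappa_{1b}u_2'-\kappa_{2b}u_1')\sin t .
\]
This gives $|\kappa_{2b}|\lesssim\delta$, and then $|\kappa_{1b}|\lesssim\delta$. In the second expression, the coefficient of $\cos t$ is
\[
 \beta\big(i(\theta^T\mu-\lambda)h_\eta(0)-\kappa_{11}\big).
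\]
Hence $|\theta^T\mu-\lambda|\,|h_\eta(0)|\lesssim\delta$. Since $|\theta^T\mu-\lambda|\le13L$, the lemma follows from Step 1.
\end{proof}

\section{Learning the mixture}\label{sec:learning}

\subsection{Sample complexity}

Monomials of a sample $x$ may have no expectation, so we cannot differentiate the empirical characteristic function. We interpolate its values instead.

\begin{lemma}\label{lem:estimate}
Let $T=s+S$ and $\zeta\in(0,1)$. With $(L^d/\zeta)^{O(1)}$ samples and operations, all Taylor coefficients of $F$ at $u_0$ of order at most $T$ can be estimated within $\zeta$, except with probability $L^{-3d}$.
\end{lemma}

\begin{proof}
For indices $a_1,\dots,a_l$ and $J\subseteq[l]$ put $\theta_J=\sum_{t\in J}e_{a_t}$. The polarization identity
\[
 \partial_{a_1}\cdots\partial_{a_l}=\frac1{l!}\sum_{J\subseteq[l]}(-1)^{l-|J|}(\theta_J^T\nabla)^l
\]
reduces the task to estimating the coefficients of order at most $T$ of $L^{O(d)}$ functions $f(t)=F(u_0+t\theta_J)$, where $\norm{\theta_J}\le T$.

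Let $h=\zeta^{1/T}L^{-C}$ for a large constant $C$. Estimate $f$ at $t=0,h,\dots,(2T-1)h$ within $h^{2T}$ by averaging $e^{iu^Tx}$ over the samples. These variables have modulus $1$, so by Hoeffding's inequality $O(h^{-4T}d\log L)$ samples suffice for all the estimates.

All evaluation points lie within $1/(2L)$ of $u_0$. By Lemma~\ref{lem:smooth}, $f$ differs at the nodes from its Taylor polynomial of degree $2T-1$ by $\lesssim h^{2T}$. Interpolation at the nodes $0,1,\dots,2T-1$ has norm $T^{O(T)}\lesssim1$ as a map from values to coefficients. The polynomial interpolating our estimates therefore gives the coefficient of $t^l$, for $l\le T$, with error $\lesssim h^{2T-l}\le h^T=\zeta L^{-CT}$. For large $C$ the final errors are at most $\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1.} \emph{Good events.}
We use at most $L^{2d}+1$ frequencies. Since $d\le n^{1/20}$, the bound $\norm{\mu_j}\le3L$ and Lemmas~\ref{lem:range} and~\ref{lem:separation} hold at all of them except with probability $0.001$. So do the estimates of Lemma~\ref{lem:estimate}. The first coordinates of two given centers are within $\Delta$ with probability at most $\Delta/\rho\le\Delta L$. So, except with probability $0.001$, the first coordinates of all the centers are $\Delta$-separated. Assume all these events.

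For $C_0$ large enough, the following hold at each frequency.
\begin{enumerate}
\item[(a)] There are tuples $\Theta_j$ with $\norm{\Theta_j}\le B$, $H(\Theta_j)=G_j$ and $\norm{A_{\theta,\lambda}\Theta_j}\le B|\lambda-\theta^T\mu_j|$.
\item[(b)] $|\lambda-\theta^T\mu_j|\,|c_j(\Theta)|\le B\norm{A_{\theta,\lambda}\Theta}$ for all $\Theta$.
\item[(c)] $|c_j(\Theta)-G_j(u_0)|\le B\norm{H(\Theta)-F}$ for all $\Theta$.
\item[(d)] The estimates $\hat A_{\theta,\lambda}$, $\hat H$, $\hat c$ and $\hat F$ have error at most $B\zeta$ in norm.
\end{enumerate}
Here (a) is Lemma~\ref{lem:complete} and (b) is Lemma~\ref{lem:sound}. Item (c) is Lemma~\ref{lem:separation} applied to $X_j=M_j(\eta)-G_j$. Item (d) holds because these objects depend linearly on the Taylor coefficients of $F$, through maps of norm $\lesssim1$.

\paragraph{Step 2.} \emph{The scan.}
We claim that $T_\theta$ is within Hausdorff distance $\delta$ of $\{\theta^T\mu_j\}_{j\le k}$.

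Let $\lambda$ be a grid point within $\zeta$ of $\theta^T\mu_j$. By (a) and (d), $\|\hat A_{\theta,\lambda}\Theta_j\|\le2B^2\zeta$, so $\Theta_j$ has cost at most $2$. By~\eqref{eq:nonvanishing}, $|\hat c(\Theta_j)|\ge n^{-d}/8-B^2\zeta\ge n^{-d}/10$. Multiplying $\Theta_j$ by a suitable complex scalar of modulus at most $1$ shows that $\lambda\in T_\theta$.

Conversely, let $\Theta$ witness $\lambda\in T_\theta$. Then $\norm\Theta\le\sqrt2B$, and (d) gives $\norm{A_{\theta,\lambda}\Theta}\le5B^2\zeta$ and $|c(\Theta)|\ge n^{-d}/20$. Some $j$ therefore has $|c_j(\Theta)|\ge n^{-2d}/20$. By (b), $|\lambda-\theta^T\mu_j|\le100B^3n^{2d}\zeta=\delta$.

\paragraph{Step 3.} \emph{The centers.}
Since $\delta\le\Delta/10$, a maximal $\Delta/2$-separated subset of $T_{e_1}$ has exactly one point $\lambda_j$ within $\delta$ of each $e_1^T\mu_j$, and no other points. We have $|\kappa\,e_a^T\mu_j|\le\Delta/10$. So the points of $T_{e_1+\kappa e_a}$ that come from component $j$ are within $0.3\Delta$ of $\lambda_j$, and all others are at distance at least $0.7\Delta$. Hence $\lambda_{ja}$ is within $\delta$ of $(e_1+\kappa e_a)^T\mu_j$. Each coordinate of $\hat\mu_j$ then has error at most $2\delta/\kappa=\eps/n$.

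\paragraph{Step 4.} \emph{The values.}
Let $\zeta=\eps L^{-Cd}$ with $C$ large. Run \textbf{Centers} with target accuracy $\zeta$, and then \textbf{Values}$(u_0,\zeta)$ at each listed frequency. By (a) and (d), the choice $\Theta^j=\Theta_j$ has objective value at most $2k+1$. The minimizer therefore satisfies
\[
 \norm{\Theta^j}\lesssim1,\qquad
 \norm{A_{\theta,\lambda_j}\Theta^j}\lesssim\zeta,\qquad
 \Big\|H\Big(\sum_j\Theta^j\Big)-F\Big\|\lesssim\zeta .
\]
For $j'\ne j$ we have $|\lambda_j-\theta^T\mu_{j'}|\ge\Delta/2$, so (b) gives $|c_{j'}(\Theta^j)|\lesssim\zeta$. Up to errors $\lesssim\zeta$, it follows that
\[
 \hat c(\Theta^j)\approx\sum_{j'}c_{j'}(\Theta^j)\approx c_j(\Theta^j)\approx c_j\Big(\sum_{j'}\Theta^{j'}\Big)\approx G_j(u_0),
\]
where the last step is (c). For large $C$ the total error is at most $\eps$.

The algorithm solves $(L^d/\eps)^{O(1)}$ least-squares problems of size $n^{O(d)}$. Together with Lemma~\ref{lem:estimate}, this gives the stated cost.
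\end{proof}

\subsection{Weights, scatter matrices and shapes}

\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
Apply Theorem~\ref{thm:main} at the frequencies $e_a/L$ and $(e_a+e_b)/L$ for $a\le b$. At these points $|G_j(u)|\ge n^{-d}/2$ and $\log|G_j(u)|=\log w_j-\frac12u^T\Gamma_ju$. The values at $e_a/L$ and $2e_a/L$ determine $\log w_j$ and $(\Gamma_j)_{aa}$. The other values then determine the off-diagonal entries. Errors grow by a factor $\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elliptical}]
Along different lines through the origin, $\Phi_j$ is the same function up to dilation. We estimate the dilation factors. Fix $j$ and drop it from the notation. For $\theta=e_1$ and for $\theta=e_a+e_b$ with $a\le b$, put $g_\theta(\sigma)=w\,\Phi(e^\sigma\theta)$, and let $g=g_{e_1}$. Then
\[
 g_\theta(\sigma)=g(\sigma+\tau_\theta),\qquad
 \tau_\theta=\tfrac12\log\big(\theta^T\Sigma\theta/\Sigma_{11}\big)\in[-\log L,\log L].
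\]
By Lemma~\ref{lem:smooth} with $l=1$, these functions are $L^{O(1)}$-Lipschitz on $\R$.

Let $\sigma_0=\log(100L^5/\eps)$. Separate the event $1/L\le R\le L$ from its complement. The bound $|1-\cos x|\le|x|$ and the decay bound of Lemma~\ref{lem:smooth} give
\begin{align}\label{eq:ends}
 |g(\sigma)-w|\le\frac{\eps w}8\quad(\sigma\le-\sigma_0+\log L),\qquad
 |g(\sigma)|\le\frac{\eps w}8\quad(\sigma\ge\sigma_0-\log L).
\end{align}

Let $\zeta=n^{-d}(\eps/L)^{C_1}$. Apply Theorem~\ref{thm:main} with $L'=(L/\eps)^{C_2}$ in place of $L$ and with accuracy $\zeta/L'^2$. Use the frequencies $e^\sigma\theta$, where $\sigma$ runs over a grid of spacing $\zeta/L^{O(1)}$ in $[-2\sigma_0,2\sigma_0]$. For $C_2$ large relative to $C_1$, these frequencies are admissible and number at most $L'^{2d}$. After removing the phases $e^{i\hat\mu^Tu}$ and interpolating linearly, we know each $g_\theta$ within $\zeta$ on $[-2\sigma_0,2\sigma_0]$.

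By searching the grid, find $\hat\tau_\theta\in[-\log L,\log L]$ such that the estimates of $g_\theta(\sigma)$ and $g(\sigma+\hat\tau_\theta)$ differ by $O(\zeta)$ on $[-\sigma_0,\sigma_0]$. A grid point next to $\tau_\theta$ has this property. Let $t=|\hat\tau_\theta-\tau_\theta|$, so $t\le\sigma_0$. Then
\[
 |g(\sigma+t)-g(\sigma)|=O(\zeta)\qquad\text{for }|\sigma|\le\sigma_0-\log L .
\]
If $t>0$, at most $3\sigma_0/t$ steps of length $t$ cross this interval. By~\eqref{eq:ends}, $g$ drops by at least $w/2$ along the way. Hence $t=O(\sigma_0\zeta n^d)$. The numbers $e^{2\hat\tau_\theta}$ determine a symmetric matrix $\hat\Sigma$ within $L^{O(1)}\sigma_0(\eps/L)^{C_1}$ of $\Sigma/\Sigma_{11}$.

Let $\hat w$ be the estimate of $g(-\sigma_0)$. By~\eqref{eq:ends} its relative error is at most $\eps/7$. Let $\hat f(\sigma)$ be the estimate of $g(\sigma)$ divided by $\hat w$ on $[-\sigma_0,\sigma_0]$, and extend it by $1$ to the left and $0$ to the right. Then $\sup_\sigma|\hat f(\sigma)-g(\sigma)/w|\le\eps/2$. Finally set $\hat\Phi(u)=\hat f(\frac12\log u^T\hat\Sigma u)$ and $\hat\Phi(0)=1$. We have $\Sigma/\Sigma_{11}\succeq I/L$, and $g/w$ is $L^{O(1)}$-Lipschitz. So for large $C_1$, the error in $\hat\Sigma$ contributes at most $\eps/2$, uniformly in $u$. The total cost is $(L'^d/\zeta)^{O(1)}=(L/\eps)^{O(d)}$.
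\end{proof}

\section{A technical lemma}

The following quantitative form of Schoenberg's smoothness theorem~\cite{Sch} is the reason that no moments are needed.

\begin{lemma}\label{lem:smooth}
Let $\frac1LI\preceq\Sigma\preceq I$, let $R\ge0$ have any law, and let $\Phi$ be the characteristic function of $R\Sigma^{1/2}\xi$. Then $\Phi$ has $\lfloor n/4\rfloor$ continuous derivatives on $\R^n\setminus\{0\}$. For every unit vector $\theta$ and $1\le l\le n/4$,
\[
 \abs{(\theta^T\nabla)^l\Phi(u)}\le2\sqrt n\,\Big(\frac{n^2\sqrt L}{\norm u}\Big)^l .
\]
Also, $|\E\,e^{ia^T\xi}|\le n^2/\norm a$ for every $a\ne0$. Finally, all derivatives of $G_j$ of order $O(d)$ are $\lesssim1$ where $\norm u\ge1/(2L)$.
\end{lemma}

\begin{proof}
First let $R>0$ be constant; the case $R=0$ is trivial. Put $a=\Sigma^{1/2}u$ and $b=\Sigma^{1/2}\theta$, so that $\norm a\ge\norm u/\sqrt L$ and $\norm b\le1$. The variable $t=a^T\xi/\norm a$ has density $\varrho(t)=c_n(1-t^2)^\nu$ on $[-1,1]$, where $\nu=(n-3)/2$ and $c_n\le\sqrt n$. Hence
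\[
 (\theta^T\nabla)^l\Phi(u)=(iR)^l\int_{-1}^1p(t)\varrho(t)\,e^{iR\norm at}\,dt,
 \qquad p(t)=\E\big[(b^T\xi)^l\mid t\big].
\]
Given $t$, the part of $\xi$ orthogonal to $a$ is $\sqrt{1-t^2}$ times a uniform unit vector, whose odd moments vanish. So $p$ is a polynomial of degree at most $l$, and $|p|\le1$ on $[-1,1]$. Markov's inequality for polynomials gives $|p^{(m)}|\le l^{2m}$ there.

Leibniz's rule applied to $(1-t)^\nu(1+t)^\nu$ gives $|\varrho^{(m)}|\le\sqrt n\,(2n)^m$ for $m\le l<\nu$. It also shows that these derivatives vanish at $\pm1$. Thus
\[
 |(p\varrho)^{(l)}|\le\sqrt n\,(l^2+2n)^l\le\sqrt n\,n^{2l}.
\]
Integrating by parts $l$ times produces a factor $(R\norm a)^{-l}$, which cancels $R^l$ and gives the stated bound. The bound does not depend on $R$, and by polarization it also controls mixed derivatives. Dominated convergence then extends the bound and the smoothness to random $R$.

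One integration by parts with $p=1$ gives $|\E\,e^{ia^T\xi}|\le4n^{3/2}/\norm a\le n^2/\norm a$. For the last claim, the $l$-th derivative of $\exp(i\mu_j^Tu-\frac12u^T\Gamma_ju)$ along $\theta$ has modulus at most $\E|\theta^T(\mu_j+\Gamma_j^{1/2}z)|^l\le L^{O(l)}$. Leibniz's rule and polarization complete the proof.
\end{proof}

\section{Conclusion}

A small random perturbation of the centers makes elliptical mixtures learnable in polynomial time, with no knowledge of the radial laws and no moments. Three questions remain open. (1) Theorem~\ref{thm:elliptical} recovers the characteristic function of each centered component uniformly. Passing from this to the law of $R_j$ is an ill-conditioned problem. Can each radial law be learned in Kolmogorov distance in polynomial time, under a mild regularity condition? (2) We need $n\ge\log^{O(1)}k$. Some condition on the dimension is necessary even for spherical Gaussians with random means~\cite{ABGRV,RV}. What is the right one for unknown radial laws? (3) Lemma~\ref{lem:isolation} applies to arbitrary components, while the example in the introduction shows that some shape restriction is needed. For which other nonparametric classes does perturbing the centers suffice?

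\end{document}
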